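# Fully Distributed $\mathcal H_\infty$ Consensus Design for Heterogeneous Multi-agent Systems: Lower Bounds for Static Gains and Sharp Rates on Scalar Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Sun, Wang and Chen designed event-triggered $\mathcal H_\infty$ consensus controllers for heterogeneous agents from data of the whole network, and asked how this global information could be avoided. We quantify the cost of avoiding it. We consider static relative gains, deterministic design rules, and guarantees that remain valid when agents transmit at every step.

We construct directed networks of $N$ second-order followers whose optimal level is bounded by a constant, while every design computed by passing messages along the edges has worst-case level at least $2^{N-1}$. We then study directed paths of scalar unstable agents whose poles are bounded and stay away from the unit circle. If the optimal level is at most a known, large $\gamma$, the best worst-case level of such message-passing designs is $\exp(\Theta(\sqrt\gamma))$. If models can be exchanged in both directions, a radius of $\Theta(\sqrt\gamma)$ hops is necessary and sufficient for a level independent of $N$, and that level can be made polynomial in $\gamma$. The path designs tolerate sufficiently small data uncertainty and triggering thresholds, uniformly in $N$.

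## I. Introduction

A consensus protocol for a multi-agent system (MAS) is called distributed when each agent uses only its neighbors' signals. Its gains, however, are often computed centrally. In [1], the edge-dependent gains and the event-triggering scheme (ETS) of a heterogeneous MAS come from matrix inequalities containing the data of all agents. These inequalities can also certify an $\mathcal H_\infty$ level. Removing the global information is left as future work in [1, Remark 5].

For stability alone, several local designs are available. Identical agents can compute gains from their own data and then synchronize them [2]. Heterogeneous agents with known models can be treated along a spanning tree [3] or through agent-wise conditions [4]. Stability does not prevent disturbances from growing along a chain [5], [6], although coordinated heterogeneous controllers can suppress this growth [7].

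The performance cost of local design is studied in the theory of limited model information [8], [9]. For fully actuated plants and quadratic cost, the ratio to the centralized optimum found in [9] is $1+1/\epsilon^2$, where $\epsilon$ bounds the singular values of the input matrix from below. It does not depend on the network size. The $\mathcal H_\infty$ version was treated numerically in [10]. For networked linear-quadratic control, under uniform regularity assumptions, the loss decays exponentially with the controller's radius [11], [12].

We show that $\mathcal H_\infty$ consensus under the control law of [1] behaves differently. We know of no earlier bounds that determine the required design radius in terms of the optimal level. The contributions, all for static gains and the level $J$ defined in (4), are as follows.

- **c1)** For second-order agents on acyclic graphs, a constant centralized level can coexist with a worst-case level of at least $2^{N-1}$ for every deterministic design that uses only upstream models (Theorem 1).
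- **c2)** On paths of scalar unstable agents with optimal level at most $\gamma$, upstream designs can be forced to level $e^{\Omega(\sqrt\gamma)}$. Designs whose radius is a small multiple of $\sqrt\gamma$ can be forced to a level exponential in $N$ (Theorems 2 and 3).
- **c3)** For paths whose poles lie in a compact set outside the unit disk, a moving-average rule matches both square roots. A two-sided rule of the same radius attains a polynomial level. Both admit a data-driven event-triggered implementation (Theorems 4 and 5).

Section II states the problem, Section III proves the results, Section IV gives an example, and Section V concludes.

*Notation.* Intervals of indices such as $I=(j,k]$ consist of integers, and $|I|$ is their cardinality. For a sequence, $\Delta y_i:=y_i-y_{i-1}$. We put $L(\mu):=\ln\cosh\mu$, so that $L'=\tanh$ and $0<L''\le1$.

## II. Problem Formulation

### A. Description of the MAS

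A leader $0$ and followers $1,\dots,N$ communicate over a directed graph, and $\mathcal N_i$ is the set of in-neighbors of $i$. All graphs below are acyclic and rooted at the leader. The followers obey

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t)+d_i(t).\tag{1}$$

As in [1], the leader regulates itself to the origin. We take it to be undisturbed, with square-summable state and transmitted signal. Under zero initial conditions $x_0\equiv0$, so the consensus error is $x:=[x_1^\top\cdots x_N^\top]^\top$.

Each follower records an open-loop experiment. We write $\Sigma_i$ for the set of models consistent with its record and the noise bound.

### B. Distributed event-triggered control

Let $\hat x_i$ be the last state transmitted by agent $i$. The control law of [1] is

$$u_i=\sum_{j\in\mathcal N_i}K_{ij}(\hat x_i-\hat x_j).\tag{2}$$

We use the ETS of [1] with sampling period one. Put

$$\rho_i:=\sum_{j\in\mathcal N_i}\sigma_{ij}\|\hat x_i-\hat x_j\|_{\Omega_i}^2-\|x_i-\hat x_i\|_{\Omega_i}^2,$$

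where $\|v\|_\Omega^2:=v^\top\Omega v$. Agent $i$ decides after its in-neighbors, and transmits if $\eta_i+\zeta_i\rho_i<0$. It then sets $\eta_i(t+1)=(1-\lambda_i)\eta_i(t)+\rho_i(t)$, with $\rho_i$ evaluated after the decision.

If $\eta_i(0)\ge0$ and $\lambda_i,\zeta_i>0$ satisfy $\lambda_i+1/\zeta_i\le1$, induction gives $\eta_i\ge0$. Summing the recursion yields

$$\sum_{t<T}\rho_i(t)\ge-\eta_i(0)\quad\text{for all }T.\tag{3}$$

The analysis in [1] uses the ETS only through this recursion and $\eta_i\ge0$. Both also hold when $\hat x=x$. Any level certified in this way is therefore at least

$$J(K):=\max_{|z|=1}\|(zI-F_K)^{-1}\|,\tag{4}$$

where $x(t+1)=F_Kx(t)+d(t)$ is the closed loop with $\hat x=x$. We set $J(K)=\infty$ if $F_K$ is not Schur. The centralized optimum is $J^*:=\inf_KJ(K)\ge1$.

### C. Problem statement

Following [8], [9], a *design rule* is a deterministic map from the followers' models to the gains. It may depend on the graph, the agents' indices, the family of possible networks, and a target level.

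**Definition 1.** A rule is *upstream* if the gains of agent $i$ depend only on the models of $i$ and of the agents with a directed path to $i$. It is *$r$-local* if they depend only on the models within $r$ hops of $i$, ignoring edge directions.

Every design computed by passing messages along the directed edges is upstream, however many rounds it uses. A data-driven procedure induces a design rule once the experiments are fixed and the noise is zero. Lower bounds for design rules therefore apply to data-driven procedures too.

**Problem 1.** Given that $J^*\le\gamma$, determine which level can be guaranteed by upstream rules and by $r$-local rules.

Our sharp results concern the following class. For $\Lambda\ge1$, let $\mathcal P_\Lambda$ consist of the paths $0\to1\to\cdots\to N$, of any length, with scalar followers $(a_i,b_i)$ such that $b_i\ne0$ and

$$a_i=\coth\alpha_i,\qquad 1/\Lambda\le|\alpha_i|\le\Lambda.$$

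The poles $a_i$ may have either sign.

## III. Main Results

Section III-A proves the lower bounds, Section III-B constructs matching designs, and Section III-C adds noisy data and triggering. We first express the level of a path in convenient coordinates.

On a path, $F_K$ is lower bidiagonal with diagonal entries $p_i=a_i+b_iK_{i,i-1}$. Stabilizing gains thus correspond to arbitrary real numbers $\theta_i$ through $p_i=\tanh\theta_i$. Define

$$\beta_i:=-\ln|\sinh\alpha_i|,\qquad c_i(\theta):=L(\alpha_i-\theta)+\beta_i,$$

$$E(I):=\sum_{i\in I}c_i(\theta_i)+\Big|\sum_{i\in I}\theta_i\Big|.$$

In $\mathcal P_\Lambda$ we have $|\beta_i|\le\Lambda$.

**Lemma 1.** For a path in $\mathcal P_\Lambda$ with stabilizing gains:

(a) $J\ge\frac12e^{E(I)}$ for every interval $I\subseteq(1,N]$.

(b) If $|\theta_i|\le\bar\theta$ for all $i$, and $E(I)\le E_0-\kappa|I|$ for all such intervals, with $E_0\ge0$ and $\kappa>0$, then $J\le e^{2\bar\theta+E_0}(1+1/\kappa)$.

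*Proof.* For $k\ge j$, entry $(k,j)$ of $(zI-F_K)^{-1}$ is

$$\frac1{z-p_j}\prod_{i=j+1}^kT_i(z),\qquad T_i(z):=\frac{a_i-p_i}{z-p_i}.\tag{5}$$

Substituting $a_i=\coth\alpha_i$ and $p_i=\tanh\theta_i$ gives

$$|T_i(\pm1)|=e^{\pm\theta_i}\frac{\cosh(\alpha_i-\theta_i)}{|\sinh\alpha_i|}=e^{c_i(\theta_i)\pm\theta_i}.$$

On the unit circle, $-\ln|z-p|=-\frac12\ln(1+p^2-2p\operatorname{Re}z)$ is convex in $\operatorname{Re}z$. Hence the product over $I=(j,k]$ has its largest modulus at $z=1$ or $z=-1$, and that modulus is $e^{E(I)}$.

Also $\frac12\le|z-p_j|^{-1}\le e^{2|\theta_j|}$. This proves (a). Summing the norms of the subdiagonals proves (b). ∎

### A. Lower bounds for distributed design

**Theorem 1 (Upstream design, second-order agents).** There are four stabilizable single-input second-order models and a constant $\gamma_0$ with the following property. For each $N=3n+1$, there is an acyclic graph of in-degree at most two, and a family of assignments of these models, such that

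1. every member has $J^*\le\gamma_0$;
2. every upstream rule gives $J\ge2^{N-1}$ on some member.

*Proof.* Let $M=100$. The companion model of $\chi=z^2+\chi_1z+\chi_0$ is

$$A=\begin{bmatrix}0&1\\-\chi_0&-\chi_1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

Its response to an input $u$ is $[1\ z]^\top\xi$, where $\chi\xi=u$. We identify a gain $K_{ij}$ with the polynomial $-K_{ij}[1\ z]^\top$.

The graph has hubs $\mathsf h_0,\dots,\mathsf h_n$, each with the companion model of $z^2-M$. Hub $\mathsf h_0$ listens to the leader. For $1\le j\le n$, agents $\mathsf f_j$ and $\mathsf g_j$ listen to $\mathsf h_{j-1}$, and $\mathsf h_j$ listens to both.

Agent $\mathsf f_j$ has $A=\operatorname{diag}(M,0)$ and $B=[1\ 0]^\top$. Agent $\mathsf g_j$ has the companion model of $z^2-M(2-s_jz)$. The signs $s_j=\pm1$ index the family.

*Transfer between hubs.* Fix $j$, write $s=s_j$, and let $\mathsf h_{j-1}$ have state $[1\ z]^\top\xi$.

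Write the gain of $\mathsf f_j$ as $f(z)=M-p+\kappa z$. Its closed-loop poles are $p$ and $0$, and its state is $[1\ 0]^\top f\xi/(z-p)$.

Let $q=z^2+q_1z+q_0$ be the closed-loop polynomial of $\mathsf g_j$. Its gain is $g(z)=M(2-sz)+q_1z+q_0$, and its state is $[1\ z]^\top g\xi/q$.

If $\mathsf h_j$ has gains $k_f,k_g$, its closed-loop polynomial is $q_h=z^2-M+k_f+k_g$. Its state is $[1\ z]^\top\xi'$, where

$$\frac{\xi'}{\xi}=\frac{P}{(z-p)\,q\,q_h},\qquad P:=k_f(0)fq+(z-p)k_gg.\tag{6}$$

*Centralized design.* Give $\mathsf h_0$ the gain $M$. For each $j$, take

$$p=0,\quad \kappa=-sM/2,\quad q=z^2,\quad k_f=M+Mz/2,\quad k_g=-Mz/2.$$

Then $q_h=z^2$, $g=2f$ and $P=0$. All diagonal blocks of $F_K$ are nilpotent.

A disturbance at any agent reaches the next hub through that hub's input. By (6), the hub after it stays at rest. Thus $(zI-F_K)^{-1}$ has bounded bandwidth, and its entries come from a fixed finite set of polynomials in $z^{-1}$. This proves 1.

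*Upstream design.* The coefficient $\kappa$ chosen by $\mathsf f_j$ depends only on $s_1,\dots,s_{j-1}$. Choose the signs successively so that $s_j\kappa\ge0$. We may assume that $F_K$ is Schur. Then

$$|p|<1,\quad|q_0|<1,\quad|q_1|<2,\quad|k_f(0)|+|k_g(0)|\ge99.$$

Let $\Pi:=\max_{|z|\le3}|P(z)|$. The zero $z_0$ of $g$ has sign $s$ and satisfies $1.95<|z_0|<2.06$. Hence $f(z_0)=M-p+|\kappa z_0|\ge99$ and $|q(z_0)|\ge0.9$. Evaluating $P$ at $z_0$ gives

$$\Pi\ge0.9\,|k_f(0)|f(z_0)\ge89\,|k_f(0)|.$$

At one of the points $z_1=\pm3$ we have $|k_g(z_1)|\ge|k_g(0)|$. There $|z_1-p|\ge2$, $|g(z_1)|\ge93$, $|q(z_1)|\le16$ and $|f(z_1)|\le1.6f(z_0)$. Therefore

$$186\,|k_g(0)|\le\Pi+25.6\,|k_f(0)|f(z_0)\le30\,\Pi.$$

It follows that $99\le(1/89+30/186)\Pi$, so $\Pi>512$.

By Jensen's formula, the geometric mean of $|z-w|$ on the unit circle is $\max(1,|w|)$. For $|z|\le3$ we have $|z-w|\le4\max(1,|w|)$. Since $\deg P\le3$, the geometric mean of $|P|$ on the circle is at least $\Pi/64>8$. That of a monic Schur polynomial is $1$.

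Apply a disturbance along $B$ at $\mathsf h_0$. By (6), its transfer function to the first state of $\mathsf h_n$ has geometric mean modulus at least $8^n=2^{N-1}$. ∎

Theorem 1 uses two branches that cannot see each other. An exponential gap persists on a path, where each agent knows every model its input has passed through.

**Theorem 2 (Upstream design on paths).** Let $\ell$ be a positive multiple of $8$ and let $N>\ell^3/64$. There is a finite family of paths in $\mathcal P_3$ with $N$ followers, each with $J^*\le C\ell^2$ for an absolute constant $C$, such that every upstream rule gives

$$J\ge\tfrac12e^{\ell/128}$$

on some member.

*Proof.* Write $\ell=8q$. We construct paths with $N=1+n\ell$ and $n\ge q^2$. Other lengths follow by deleting final agents. Deletion does not increase $J^*$, and the lower bound uses only the first $1+\ell q^2$ agents.

The family is indexed by sequences $\tau_0=0,\tau_1,\dots,\tau_n$ with $|\tau_k|\le\frac12$ and $\Delta\tau_k\in\{0,\pm4/\ell\}$. Define $\mu_k$, $\varepsilon_k$ and $\omega_k>|\mu_k|$ by

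$$\tanh\mu_k=\tau_k,\qquad \ell\varepsilon_k=|\Delta\tau_k|-3/\ell,\qquad\cosh^2\omega_k=(1+e^{-2\varepsilon_k})\cosh^2\mu_k.$$

Let $\alpha_1=1$, and split the other followers into $n$ consecutive blocks of length $\ell$. In block $k$, let $\alpha_i$ alternate between $\mu_k+\omega_k$ and $\mu_k-\omega_k$. Then

$$|\sinh(\mu_k+\omega_k)\sinh(\mu_k-\omega_k)|=e^{-2\varepsilon_k}\cosh^2\mu_k.\tag{7}$$

So the block averages of $\alpha_i$ and $\beta_i$ are $\mu_k$ and $\varepsilon_k-L(\mu_k)$.

We have $|\mu_k|\le0.55$ and $\omega_k\le1.11$, and the right side of (7) is at least $0.96$. Hence $1/3\le|\alpha_i|\le1.66$, and the paths lie in $\mathcal P_3$.

*Centralized design.* Put $y_{k-1}:=-\operatorname{sgn}\Delta\tau_k$ and $y_n:=0$. In block $k$, take $\theta_i=\alpha_i-\mu_k+\Delta y_k/\ell$. This choice looks one block ahead. The $\theta_i$ sum to $\Delta y_k$ over the block. Since $L''\le1$,

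$$\sum_{\text{block }k}c_i(\theta_i)\le\ell\varepsilon_k-\tau_k\Delta y_k+\frac2\ell=-\Delta(\tau y)_k-\frac1\ell.$$

Both block sums telescope. Within a block, $c_i(\theta_i)$ and $\theta_i$ are bounded and $2$-periodic. Their block sums are at most $1$ and at most $2$ in modulus, respectively. A partial block therefore contributes at most a constant to $E(I)$.

Thus $E(I)\le E_0-|I|/\ell^2$ with an absolute constant $E_0$. Lemma 1(b) gives $J^*\le C\ell^2$.

*Upstream design.* We may assume that the rule stabilizes every member. Let $S_k$ be the sum of its $\theta_i$ over the first $k$ blocks. Then $S_k$ depends only on $\tau_1,\dots,\tau_k$. Bounding $L$ below by its tangent at $\mu_k$ gives

$$\sum_{\text{block }k}c_i(\theta_i)\ge\ell\varepsilon_k-\tau_k\Delta S_k.$$

Let $\tau_k$ be a symmetric random walk with steps $\pm4/\ell=\pm1/(2q)$. Freeze it at the first time $T$ at which $|\tau_T|=\frac12$ or $T=q^2$. For $k\le T$ we have $\ell\varepsilon_k=1/\ell$. If $I$ consists of the first $T$ blocks, summation by parts gives

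$$E(I)\ge\sum_{i\in I}c_i(\theta_i)+\tau_TS_T\ge\frac T\ell+\sum_{k\le T}S_{k-1}\Delta\tau_k.$$

The last sum has mean zero, because $S_{k-1}$ and the event $\{T\ge k\}$ are determined before step $k$.

Let $\pi$ be the probability that $|\tau_T|=\frac12$. Optional stopping gives $\mathbb ET=\mathbb E(2q\tau_T)^2\ge\pi q^2$. Also $\mathbb ET\ge(1-\pi)q^2$. Hence $\mathbb ET\ge q^2/2$, and some member has $E(I)\ge q^2/(2\ell)=\ell/128$. Lemma 1(a) completes the proof. ∎

The next result allows information to travel in both directions but limits its range.

**Theorem 3 (Design radius).** Let $r\ge0$ and $n\ge1$ be integers, $\ell=7(2r+1)$, and $N=1+n\ell$. There are two paths in $\mathcal P_3$ with $N$ followers, differing only in every $\ell$th follower, such that both have $J^*\le100\ell^2$ and every $r$-local rule gives

$$J\ge\tfrac12e^{(N-1)/\ell^2}$$

on one of them.

*Proof.* Define $\alpha$ by $\sinh\alpha=e^{1/\ell^2}$, so that $0.881<\alpha<0.9$. Label the two paths by $\pm$. Put $\alpha_i^\pm=(-1)^k\alpha$ if $i\equiv k\pmod\ell$ with $1\le k<\ell$, and $\alpha_i^\pm=\pm\alpha$ if $\ell$ divides $i$.

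All $\beta_i$ equal $\beta:=-1/\ell^2$. Since $\ell$ is odd, any $\ell$ consecutive $\alpha_i^\pm$ sum to $\pm\alpha$.

*Centralized design.* Take $\theta_i=\alpha_i^\pm\mp\alpha/\ell$. Then $|\theta_i|\le1.03$, and $|\sum_I\theta_i|\le2\alpha$ for every interval $I$. Moreover $c_i(\theta_i)=L(\alpha/\ell)+\beta\le-1/(2\ell^2)$. Lemma 1(b) gives

$$J^*\le e^{3.86}(1+2\ell^2)\le100\ell^2.$$

*Local design.* We may assume that the rule stabilizes both paths, with parameters $\theta_i^\pm$. Put $\mu_i^\pm:=\alpha_i^\pm-\theta_i^\pm$ and $m:=2r+1$. By locality, $\mu_i^+=\mu_i^-$ for all but at most $nm$ indices.

With $I=(1,N]$ and $\tau=\tanh(\alpha/m)$,

$$\begin{aligned}E^+(I)+E^-(I)&\ge\sum_I\big[c_i^+(\theta_i^+)+\tau\theta_i^++c_i^-(\theta_i^-)-\tau\theta_i^-\big]\\&=2n(\ell\beta+\tau\alpha)+\sum_I\big[L(\mu_i^+)-\tau\mu_i^++L(\mu_i^-)+\tau\mu_i^-\big].\end{aligned}$$

The last bracket is nonnegative when $\mu_i^+=\mu_i^-$. It is always at least the negative number $2[L(\alpha/m)-\tau\alpha/m]$. Consequently

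$$\max_\pm E^\pm(I)\ge n\big[mL(\alpha/m)+\ell\beta\big].\tag{8}$$

For $|\mu|\le0.9$ we have $L(\mu)\ge\mu^2/2-\mu^4/12\ge0.43\mu^2$. Hence $mL(\alpha/m)\ge1/(3m)>2/\ell$, and the right side of (8) is at least $n/\ell$. Apply Lemma 1(a). ∎

Comparing instances with identical local views is the standard argument for locality lower bounds [13].

**Remark 1 (Longer sampling periods).** A common sampling period $h\ge2$ does not help on the paths of Theorems 2 and 3. The sampled loop is a path with poles $a_i^h$. Since $\beta_i=\frac12\ln(a_i^2-1)$, sampling raises each $\beta_i$ by at least $\frac12\ln2>0.34$. The original block averages of $\beta_i$ exceed $-0.2$, and $c_i\ge\beta_i$. By Lemma 1(a), every design then has a level exponential in $N$.

### B. Model-based designs matching the lower bounds

In this subsection the path lies in $\mathcal P_\Lambda$ and has $J^*\le\gamma$. Constants $C$ depend only on $\Lambda$. We extend the path to all $i\in\mathbb Z$ by fictitious agents with $\alpha_i=(-1)^i$.

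The first lemma turns the global bound $J^*\le\gamma$ into one inequality per agent. The products $U_iV_i$ in its proof are those of Muckenhoupt's criterion for weighted Hardy inequalities [14].

**Lemma 2.** There is a constant $C_\Lambda\ge4$ such that, with $\Gamma:=C_\Lambda\gamma$ and $H:=\frac12\ln\Gamma$, some sequences $\theta^*,w,y$ satisfy $|w_i|+|y_i|\le H$ and

$$c_i(\theta_i^*)+\tau\theta_i^*\le\Delta w_i+\tau\Delta y_i-\frac{1+y_i^2}{\Gamma}\tag{9}$$

for all $i\in\mathbb Z$ and $|\tau|\le\tanh\Lambda$.

*Proof.* For $2\le i\le N$, take $\theta_i^*$ from a design with $J\le2\gamma$. Elsewhere put $\theta_i^*=\alpha_i$. Fix a sign, let $t_i:=e^{c_i(\theta_i^*)\pm\theta_i^*}$, and define

$$U_i:=\sum_{j\le i}(t_{j+1}\cdots t_i)^2,\qquad V_i:=\sum_{k\ge i}(t_{i+1}\cdots t_k)^2,$$

with empty products equal to one.

Let $1\le i\le N$. At $z=\pm1$, the submatrix of (5) with rows $k\ge i$ and columns $j\le i$ has rank one. Its Frobenius norm is therefore at most $2\gamma$. So the product of the two sums, restricted to $j\ge1$ and $k\le N$, is at most $16\gamma^2$.

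Products over fictitious agents decay geometrically, because $\sinh1>1$. Also $t_1\le e^{2\Lambda}$. Removing the restrictions thus multiplies each sum by at most $C$. For the same reasons, $U_i\le C$ and $V_i\le CV_1$ when $i<1$, while $V_i\le C$ and $U_i\le CU_N$ when $i>N$. Hence $U_iV_i\le G^2$ for all $i$ and both signs, with $G=C\gamma\ge\gamma$.

The definitions give $t_i^2=(U_i-1)/U_{i-1}=(V_{i-1}-1)/V_i$. Multiply these two expressions and use $\ln(1-s)\le-s$. With $\varphi_i:=\frac14[\ln(U_i/V_i)+1/V_i]$, the result is

$$\ln t_i\le\Delta\varphi_i-\tfrac14(1/U_i+1/V_i).$$

For $s=\frac12\ln(U_i/V_i)$ we have $\varphi_i^2\le s^2/2+1/8$. Therefore

$$\frac1{U_i}+\frac1{V_i}=\frac{2\cosh s}{\sqrt{U_iV_i}}\ge\frac{1+\varphi_i^2}{G}.$$

Since $U_i,V_i\ge1$, we also have $|\varphi_i|\le\frac12\ln G+\frac14$.

Write the sequences obtained for the two signs as $\varphi^\pm=w\pm y$. Add their inequalities with weights $(1\pm\tau)/2$. Both weights are at least $\nu:=(1-\tanh\Lambda)/2$, and $(\varphi_i^+)^2+(\varphi_i^-)^2\ge2y_i^2$. This gives (9) with $\Gamma=2G/\nu\ge4G$. Finally, $|w_i|+|y_i|=\max_\pm|\varphi_i^\pm|\le H$. ∎

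The agents do not know these sequences. They use only $\Gamma$ and the following small convex programs. Let

$$\ell:=\lceil\sqrt{2\Gamma}\rceil,\qquad W_i:=(i-\ell,i+\ell],$$

$$Q_i:=\min_v\Big\{\sum_{j\in W_i}c_j(\Delta v_j):\ |v_j|\le4H\text{ for all }j,\ \ v_j=0\text{ if }|j-i|\ge\ell\Big\}.\tag{10}$$

The minimizer $v^i$ is unique by strict convexity.

Comparing each window separately with $\theta^*$ loses an amount of order $H$ per window. Absorbing that loss would require $\ell$ of order $\Gamma H$. Part (c) below shows that the losses of adjacent windows cancel to first order, which produces the square root.

**Lemma 3.** The following hold.

(a) $|\alpha_j-\Delta v_j^i|\le\Lambda$ for $j\in W_i$.

(b) $\sum_{j\in I}c_j(\Delta v_j^i)\le10H$ for every interval $I\subseteq W_i$.

(c) $\frac1{2\ell}\sum_{i\in I}Q_i\le2H-|I|/\Gamma$ for every finite interval $I\subset\mathbb Z$.

*Proof.* Put $\tau_j^i:=\tanh(\alpha_j-\Delta v_j^i)$ and $\tau_j^*:=\tanh(\alpha_j-\theta_j^*)$. For $|j-i|<\ell$, the derivative of the objective in (10) with respect to $v_j$ is $\tau_{j+1}^i-\tau_j^i$. Optimality therefore gives

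$$v_j^i(\tau_{j+1}^i-\tau_j^i)=-4H|\tau_{j+1}^i-\tau_j^i|.\tag{11}$$

(a) Let $(k,l]\subseteq W_i$ be a maximal interval on which $\tau^i$ takes its largest value. By (11) and the boundary conditions, $v_k^i\le0\le v_l^i$. The common value of $\alpha_j-\Delta v_j^i$ on $(k,l]$ is thus at most the average of $\alpha_j$ there, which is at most $\Lambda$. The smallest value is treated symmetrically.

(b) Since $0<L''\le1$, the standard inequality for smooth convex functions [15, Theorem 2.1.5] reads

$$L(\mu')\ge L(\mu)+L'(\mu)(\mu'-\mu)+\tfrac12\big(L'(\mu')-L'(\mu)\big)^2.$$

Apply it with $\mu=\alpha_j-\Delta v_j^i$ and $\mu'=\alpha_j-\theta_j^*$. By (a), we may use (9) with $\tau=\tau_j^i$. This gives

$$c_j(\Delta v_j^i)\le\Delta w_j+\tau_j^i\Delta(y-v^i)_j-\frac{1+y_j^2}\Gamma-\frac12(\tau_j^i-\tau_j^*)^2.\tag{12}$$

Sum (12) over $I$ by parts. By (11), each interior term satisfies

$$-(\tau_{j+1}^i-\tau_j^i)(y_j-v_j^i)\le-3H|\tau_{j+1}^i-\tau_j^i|.$$

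Each of the two end terms is at most $5H$. This proves (b).

(c) Let $D_i$ be the total variation of $\tau^i$ on $W_i$. The same summation over the whole window gives

$$\begin{aligned}Q_i\le{}&(w_{i+\ell}+\tau^i_{i+\ell}y_{i+\ell})-(w_{i-\ell}+\tau^i_{i-\ell+1}y_{i-\ell})-\frac{2\ell}\Gamma\\&-3HD_i-\frac12\sum_{j\in W_i}(\tau_j^i-\tau_j^*)^2-\frac1\Gamma\sum_{j\in W_i}y_j^2.\end{aligned}\tag{13}$$

Sum (13) over $i\in I$. Call $j$ *inner* if both $j-\ell$ and $j+\ell$ lie in $I$. For inner $j$, the right end term of $W_{j-\ell}$ and the left end term of $W_{j+\ell}$ add up to $y_j(\tau_j^{j-\ell}-\tau_{j+1}^{j+\ell})$. At most $4\ell$ end terms remain unpaired, and each is at most $H$.

Let $\delta_i$ be the minimum of $|\tau_k^i-\tau_k^{i+\ell}|$ over $k\in W_i\cap W_{i+\ell}$. Passing through the middle window $W_j$ gives

$$|\tau_j^{j-\ell}-\tau_{j+1}^{j+\ell}|\le D_{j-\ell}+\delta_{j-\ell}+D_j+\delta_j+D_{j+\ell}.$$

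Since $|y|\delta\le\ell\delta^2/8+2y^2/\ell$, the paired term at $j$ is at most

$$H(D_{j-\ell}+D_j+D_{j+\ell})+\frac\ell8(\delta_{j-\ell}^2+\delta_j^2)+\frac{4y_j^2}\ell.\tag{14}$$

After summation over inner $j$, the three parts of (14) are absorbed by the three terms on the second line of (13):

- Each $D_i$ occurs at most three times.
- Each $\delta_i$ occurs at most twice, and only if $i,i+\ell\in I$. The right half of $W_i$ and the left half of $W_{i+\ell}$ together supply
$$\frac12\sum_{k\in(i,i+\ell]}\big[(\tau_k^i-\tau_k^*)^2+(\tau_k^{i+\ell}-\tau_k^*)^2\big]\ge\frac\ell4\delta_i^2.$$
No half-window is used twice.
- All $2\ell$ windows containing an inner $j$ are indexed by $I$. They supply $2\ell y_j^2/\Gamma\ge4y_j^2/\ell$, because $\ell^2\ge2\Gamma$.

What remains is $\sum_{i\in I}Q_i\le4\ell H-2\ell|I|/\Gamma$. ∎

**Theorem 4 (Local design on paths).** Fix $\Lambda,\gamma\ge1$, and let $\ell\le C\sqrt\gamma$ be as above. Set $K_{j,j-1}=(\tanh\theta_j-a_j)/b_j$. The following hold for every path in $\mathcal P_\Lambda$ with $J^*\le\gamma$, whatever its length.

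(i) The upstream $2\ell$-local rule

$$\theta_j=\alpha_j-\frac1{2\ell}\sum_{s=0}^{2\ell-1}\alpha_{j-s}$$

gives $J\le e^{C\sqrt\gamma}$.

(ii) The $2\ell$-local rule

$$\theta_j=\frac1{2\ell}\sum_{i:\,j\in W_i}\Delta v_j^i$$

gives $J\le C\gamma^{16}$.

*Proof.* In both cases $|\theta_j|\le2\Lambda$, using Lemma 3(a) for (ii).

(i) Let $\bar\alpha_j$ and $\bar\beta_j$ be the averages of $\alpha$ and $\beta$ over $W_{j-\ell}=(j-2\ell,j]$. The increments in (10) sum to zero, so convexity gives $Q_{j-\ell}\ge2\ell[L(\bar\alpha_j)+\bar\beta_j]$. Therefore

$$c_j(\theta_j)\le\frac{Q_{j-\ell}}{2\ell}+\beta_j-\bar\beta_j.$$

For a sequence $g$ bounded by $\Lambda$ and any interval $I$, we have $|\sum_I(g_j-g_{j-s})|\le2s\Lambda$. Averaging over $s$ bounds both $|\sum_I\theta_j|$ and $|\sum_I(\beta_j-\bar\beta_j)|$ by $2\ell\Lambda$. Lemma 3(c) now gives

$$E(I)\le2H+4\ell\Lambda-|I|/\Gamma.$$

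Lemma 1(b) proves (i).

(ii) We have $\theta=\Delta\bar v$, where $\bar v:=\frac1{2\ell}\sum_iv^i$ is bounded by $4H$. Thus $|\sum_I\theta_j|\le8H$. By convexity,

$$\sum_{j\in I}c_j(\theta_j)\le\frac1{2\ell}\sum_i\sum_{j\in I\cap W_i}c_j(\Delta v_j^i).$$

The windows contained in $I$ are indexed by an interval of cardinality at least $|I|-2\ell$, to which Lemma 3(c) applies. At most $4\ell$ other windows meet $I$, and Lemma 3(b) applies to each. Hence

$$E(I)\le30H-(|I|-2\ell)/\Gamma.$$

Since $e^{30H}=\Gamma^{15}$ and $\ell\le\Gamma$, Lemma 1(b) proves (ii). ∎

Averaging the solutions of shifted windows, as in (ii), is borrowed from averaging fixed horizon control [16]. The exponent $16$ has not been optimized.

**Remark 2 (Sharpness).** Fix $\Lambda\ge3$ and let $\gamma$ be large. Take the worst case over paths in $\mathcal P_\Lambda$ of all lengths with $J^*\le\gamma$. Choosing $\ell$ of order $\sqrt\gamma$ in Theorems 2 and 3, and using Theorem 4, gives the following for some $c>0$.

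| Models available to each follower | Best guaranteed level |
|---|---|
| Within $c\sqrt\gamma$ hops, both directions | Unbounded: $e^{\Omega(N/\gamma)}$ for arbitrarily large $N$ |
| $C\sqrt\gamma$ nearest predecessors | $e^{\Theta(\sqrt\gamma)}$ |
| All predecessors | $e^{\Theta(\sqrt\gamma)}$ |
| Within $C\sqrt\gamma$ hops, both directions | $\gamma^{O(1)}$ |

A reverse channel, used only while the gains are computed, thus reduces the level from exponential in $\sqrt\gamma$ to polynomial in $\gamma$.

### C. Data-driven event-triggered design

Each follower now picks a nominal model $(a_i,b_i)\in\Sigma_i$. If a centralized design guarantees $J\le\gamma$ for all consistent models, then the nominal path has $J^*\le\gamma$.

**Theorem 5 (Data-driven $\mathcal H_\infty$ consensus).** Suppose that the nominal path lies in $\mathcal P_\Lambda$ and has $J^*\le\gamma$. Suppose also that every $(\tilde a_i,\tilde b_i)\in\Sigma_i$ satisfies $|\tilde a_i-a_i|\le\delta$ and $|\tilde b_i/b_i-1|\le\delta$.

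Compute $K$ by either rule of Theorem 4, and let $\bar\gamma$ be the corresponding bound. Use the ETS with $\Omega_i=1$ and $\sigma_{i,i-1}=\sigma$. If

$$3\delta+16\sqrt\sigma\le\frac1{2k\bar\gamma},\qquad k:=1+\coth(1/\Lambda),$$

then every consistent network reaches consensus when $d=0$. Under zero initial conditions, including $\eta_i(0)=0$, its $\ell_2$-gain is at most $2\bar\gamma$.

*Proof.* Put $e:=x-\hat x$ and $(\mathcal Dx)_i:=x_i-x_{i-1}$, with $(\mathcal Dx)_1:=x_1$. Then $\|\mathcal D\|\le2$. Apart from a square-summable term due to the leader, the true closed loop is

$$x(t+1)=F_Kx+(\tilde F_K-F_K)x-\operatorname{diag}(\tilde b_iK_{i,i-1})\mathcal De+d.$$

Since $|b_iK_{i,i-1}|=|p_i-a_i|\le k$ and $\delta\le1$, the two perturbation matrices have norms at most $3k\delta$ and $4k$.

Take $\ell_2$ norms over a finite horizon. Let $R_1,R_2$ denote constants independent of the horizon that vanish under zero initial conditions. By (3),

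$$\|e\|\le2\sqrt\sigma(\|x\|+\|e\|)+R_1.$$

As $2\sqrt\sigma\le\frac12$, this gives $\|e\|\le4\sqrt\sigma\|x\|+2R_1$. Therefore

$$\|x\|\le\bar\gamma\|d\|+k\bar\gamma(3\delta+16\sqrt\sigma)\|x\|+R_2.$$

It follows that $\|x\|\le2\bar\gamma\|d\|+2R_2$. Letting the horizon grow proves the gain bound. For $d=0$ it shows that $x$ is square summable, so $x_i-x_0\to0$. ∎

## IV. Example

The constants in Theorem 3 are conservative, and the obstruction appears at small radii. Consider the two paths in its proof with poles $\pm1.41$ and period $\ell=9$. Then $\alpha\approx0.88561$ and $\beta\approx-0.005986$. The figures below are evaluations of the formulas above, not simulations.

*Centralized design.* On the path labeled $+$, agents with pole $1.41$ place their closed-loop pole at about $0.657$, and the others at about $-0.755$. On the path labeled $-$, the corresponding values are $0.755$ and $-0.657$. Lemma 1(b) applies with $\kappa\approx0.001152$, $E_0=2\alpha$ and $\bar\theta=10\alpha/9$. It gives $J<3.7\times10^4$ for every $N$.

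*Local design.* The derivation of (8) holds for these parameters too. With $N=9n+1$, every $r$-local rule has $J\ge\frac12e^{ng_r}$ on one of the paths, where $g_r$ is approximately as follows.

| $r$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $g_r$ | 0.2957 | 0.0750 | 0.0242 | 0.0020 |

For $N=901$, any rule that uses only each agent's own model has a level above $3\times10^{12}$ on one of the paths. With $r=3$, seven agents in every nine can tell the paths apart, and the level still grows exponentially with $N$.

## V. Concluding Remarks

With static relative gains on directed graphs, the global information used in [1] cannot in general be removed without an exponential loss in the certified $\mathcal H_\infty$ level. On the scalar paths of $\mathcal P_\Lambda$, the required design radius is $\Theta(\sqrt\gamma)$, and the best upstream level is $e^{\Theta(\sqrt\gamma)}$.

The lower bounds do not cover dynamic controllers, feedback of absolute states, or guarantees that rely on agents withholding transmissions. The matching designs are proved only for $\mathcal P_\Lambda$ and require $\gamma$ and $\Lambda$ to be known. The design radius for higher-order agents on general graphs remains open.
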